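# The Critical Signal-to-Noise Ratio of Projection-Free Identification with Binary-Valued Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the order of a finite impulse response (FIR) system limits the information-matrix projection-free (IMPF) algorithm of Han, Wang and Zhao for binary-valued observations. The algorithm is known to be asymptotically efficient at order one, and simulations have suggested that the order does not matter. It is shown that every order $n\ge2$ has a finite critical signal-to-noise ratio $\rho_n$, given by a scalar equation. The values are $\rho_2\approx3.55$ and $\rho_3\approx2.95$, and they decrease to about $2.15$. Up to and including $\rho_n$, the algorithm attains the Cramér–Rao bound for every bounded persistently exciting input. At any larger ratio there is a system for which it fails to converge. The failure is produced by a deterministic persistently exciting input, and can be produced from every initial value. For $n\ge3$ and a large ratio, it also occurs when the regressor consists of delayed values of one scalar input. Finally, the thresholds are evaluated for several examples.

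## 1 Introduction

A binary sensor reports only whether a signal exceeds a threshold. Identification from such data has been studied since [2], and a central goal is a cheap recursive estimator that attains the Cramér–Rao (CR) lower bound under general inputs.

Existing recursions fall into two groups according to their gain. Those with a scalar gain converge under persistent excitation (PE) at every order, with a projection [3] or without one [1,4]. They do not in general attain the CR bound.

The second group uses the inverse of an estimated information matrix as the gain. Efficiency at order one was proved in [5] with a projection. Han, Wang and Zhao [1] proved it for the IMPF algorithm, which replaces the projection by a cut-off coefficient and an accelerated coefficient. For higher orders, Wang, Zhao and Zhang [6] proved efficiency of a projected algorithm, provided that the noise density varies by a factor of at most two over the relevant range. They left open whether that condition can be removed, and suggested dropping the projection. The methods of [7], and the recent projection-free method of [8], avoid the condition by running a separate preliminary estimator.

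These works treat the difficulty at high orders as one of analysis. In particular, [1] supports the high-order case by simulation and leaves its proof for future work. This paper asks whether there is a critical order, beyond which the IMPF algorithm itself stops working. The main contributions are as follows.

- The exact critical signal-to-noise ratio $\rho_n$ is found for every order $n$. For ratios up to and including $\rho_n$, the IMPF algorithm is asymptotically normal and efficient. For a given system with threshold inside the cut-off range, the critical order is determined to within one, and exactly if the parameter is zero.

- Above the critical ratio, deterministic PE inputs are constructed under which the error stays above any prescribed level with positive probability. Thus the unrestricted high-order extension proposed in [1] is false. The same construction shows that the noise condition of [6] cannot simply be deleted, with or without the projection.

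- For every $n\ge3$, non-convergence is also proved for regressors generated by a single scalar input through a delay line.

The ratio $\rho_n$ is the point at which an effective gain falls to $(n-1)/(2n)$. The limiting value $1/2$ is that of the positive real condition [9], whose failure can destroy convergence of other recursions [10]. The constant $(n-1)/(2n)$ already appears, in a strict sufficient condition, in [6, Assumption 3.1] for a projected algorithm with prescribed weights. Here it is extended to estimate-dependent weights and to the case of equality, and it is shown to be sharp in each dimension.

Section 2 states the problem. Section 3 defines the critical ratio and proves efficiency up to it. Section 4 constructs the counterexamples. Section 5 gives numerical values, and Section 6 concludes. Five lemmas are proved in the Appendix.

## 2 Problem formulation

### 2.1 System description

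The system and the sensor are
$$
y_k=\phi_k^\top\theta+d_k,\qquad s_k=I_{\{y_k\le C\}},\qquad k\ge1,
$$
where $\theta\in\mathbb R^n$ is unknown, and the regressors $\phi_k\in\mathbb R^n$ and the threshold $C$ are known. As in [1], no relation between successive regressors is imposed. They are called *delay-line regressors* if $\phi_k=(u_k,\dots,u_{k-n+1})^\top$ for a scalar input $u_k$.

### 2.2 Assumptions

**Assumption 1.** A bound $\bar\theta\ge\|\theta\|$ is known.

**Assumption 2.** The $d_k$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ known. Their distribution function and density are $F$ and $f$.

**Assumption 3.** The regressors are deterministic, $\|\phi_k\|\le\bar\phi$ with $\bar\phi$ known, and for some $N$ and $\delta>0$,
$$
\frac1N\sum_{i=k}^{k+N-1}\phi_i\phi_i^\top\ge\delta^2I\qquad\text{for all }k\ge1.
$$

### 2.3 The IMPF algorithm

Put $M=\bar\phi\bar\theta+2$, $[z]_M=\max\{-M,\min\{M,z\}\}$, and
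$$
\alpha(z)=\frac{f(C-z)}{F(C-z)(1-F(C-z))},\qquad \beta(z)=\alpha(z)f(C-z).
$$

**Algorithm 1 (IMPF [1]).** Take any $\hat\theta_0\in\mathbb R^n$ and $\hat P_0>0$. For $k\ge1$:

*Step 1.* Set $z_k=[\phi_k^\top\hat\theta_{k-1}]_M$. Set $\gamma_k=1$ if $|\phi_k^\top\hat\theta_{k-1}|\le M$, and $\gamma_k=|\phi_k^\top\hat\theta_{k-1}|$ otherwise.

*Step 2.* Set $\hat\alpha_k=\alpha(z_k)$, $\hat\beta_k=\beta(z_k)$ and $\hat F_k=F(C-z_k)$.

*Step 3.* Update
$$
\hat P_k^{-1}=\hat P_{k-1}^{-1}+\hat\beta_k\phi_k\phi_k^\top,\qquad
\hat\theta_k=\hat\theta_{k-1}+\hat P_k\phi_k\xi_k,\qquad
\xi_k=\gamma_k\hat\alpha_k(\hat F_k-s_k).
$$

Throughout, $\tilde\theta_k=\hat\theta_k-\theta$, $S_k=\hat P_k^{-1}$, $g_k=\phi_k^\top\theta$, $w_k=\phi_k^\top\tilde\theta_{k-1}$, $F_k=F(C-g_k)$ and $\mathcal F_k=\sigma(s_1,\dots,s_k)$. The CR bound is
$$
\Delta_k=\Big(\sum_{i=1}^k\beta(g_i)\phi_i\phi_i^\top\Big)^{-1}.
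$$
The letter $K$ denotes deterministic constants that may change from line to line.

## 3 The critical ratio and asymptotic efficiency

The matrix update uses the tangent slope of $F$ at the prediction. The mean correction of the estimate uses the secant slope between the prediction and the truth. The ratio of these slopes governs the algorithm.

Let $F_0,f_0$ be the standard normal distribution function and density, and define
$$
G(p,q)=\frac{F_0(q)-F_0(p)}{(q-p)f_0(p)},\qquad G(q,q)=1,\qquad a_*(q)=\min_{p\in\mathbb R}G(p,q).
$$
By Lemma 1, $a_*$ decreases continuously from $1$ to $0$ on $[0,\infty)$. Define the *signal-to-noise ratio* $\rho$ and the *critical ratios* $\rho_n$ by
$$
\rho=\frac{|C|+\bar\phi\|\theta\|}{\sigma},\qquad a_*(\rho_n)=\frac{n-1}{2n}\quad(n\ge2),\qquad \rho_1=\infty. \tag{1}
$$
The $\rho_n$ decrease strictly to the solution $\rho_\infty$ of $a_*(\rho_\infty)=1/2$.

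**Theorem 1.** *Let Assumptions 1–3 hold and let $\rho\le\rho_n$. For all initial values, $\tilde\theta_k\to0$ almost surely and $E\|\tilde\theta_k\|^r=O(k^{-r/2})$ for every $r\ge1$. Moreover,*
$$
E\tilde\theta_k\tilde\theta_k^\top=\Delta_k+O(k^{-3/2}\log k),\qquad \Delta_k^{-1/2}\tilde\theta_k\xrightarrow{d}N(0,I).
$$

*Proof.* **Step 1: the effective gain.** Write $\xi_k=-a_k\hat\beta_kw_k+e_k$, where $e_k=\gamma_k\hat\alpha_k(F_k-s_k)$ is a martingale difference and
$$
a_k=\frac{\gamma_k(z_k-g_k)}{w_k}\,G\Big(\frac{C-z_k}{\sigma},\frac{C-g_k}{\sigma}\Big),
$$
with $a_k=1$ if $w_k=0$. The first factor equals $1$ when the cut-off is inactive. If $\hat g=\phi_k^\top\hat\theta_{k-1}>M$, it equals $\hat g(M-g_k)/(\hat g-g_k)$. This lies in $[1,M^2]$ because $|g_k|\le M-2$. The case $\hat g<-M$ is symmetric. Hence
$$
a_*(\rho)\le a_k\le K.
$$
We also have
$$
|a_k-1|+|\gamma_k\hat\alpha_k-\alpha(g_k)|+|\hat\beta_k-\beta(g_k)|\le K|w_k|. \tag{2}
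$$
This follows from smoothness when the cut-off is inactive. Otherwise it follows from $|w_k|\ge2$ and $\gamma_k\le M+|w_k|$.

The weights $\hat\beta_k$ lie between positive constants, so Assumption 3 gives
$$
K^{-1}kI\le S_k\le KkI,\qquad |\xi_k|+|e_k|\le K(1+\|\tilde\theta_{k-1}\|). \tag{3}
$$
Let $W_k=1+\tilde\theta_k^\top S_k\tilde\theta_k$. Direct expansion yields
$$
W_k-W_{k-1}=(1-2a_k)\hat\beta_kw_k^2+2w_ke_k+\xi_k^2\,\phi_k^\top\hat P_k\phi_k.
$$
Put $\Gamma_k=W_k/W_{k-1}-1$, $\lambda_k'=\hat\beta_kw_k^2/W_{k-1}$ and $\nu=\max\{0,1-2a_*(\rho)\}$. Since $\|\tilde\theta_{k-1}\|^2\le KW_{k-1}/k$,
$$
\Gamma_k^2\le\frac{K}{kW_{k-1}}+\frac K{k^2},\qquad
E[\Gamma_k|\mathcal F_{k-1}]\le\nu\lambda_k'+\frac{K}{kW_{k-1}}+\frac K{k^2}. \tag{4}
$$

**Step 2: a pathwise bound.** We show that
$$
\sum_{i=1}^k\lambda_i'\le(n-\delta_1)\log k+K, \tag{5}
$$
where $\delta_1=0$ if $n=1$, and $\delta_1\in(0,1)$ is a constant if $n\ge2$.

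Let $\lambda_k=\hat\beta_k\phi_k^\top\hat P_{k-1}\phi_k\le K/k$. The identity $\det S_k=(1+\lambda_k)\det S_{k-1}$, used as in [11], gives $\sum_{i\le k}\lambda_i\le n\log k+K$. Next,
$$
\lambda_k-\lambda_k'=\hat\beta_k\phi_k^\top Q_{k-1}\phi_k,\qquad Q_k=\hat P_k-v_kv_k^\top,\qquad v_k=\tilde\theta_k/\sqrt{W_k}.
$$
The Cauchy–Schwarz inequality gives $Q_k\ge0$, which proves (5) for $n=1$.

For $n\ge2$, testing $Q_k$ on a unit vector orthogonal to $\tilde\theta_k$ gives $\operatorname{tr}Q_k\ge1/(Kk)$. Also $\|v_k\|\le Kk^{-1/2}$ and
$$
v_k-v_{k-1}=v_k\big(1-\sqrt{1+\Gamma_k}\big)+\frac{\tilde\theta_k-\tilde\theta_{k-1}}{\sqrt{W_{k-1}}},
$$
which has norm at most $K/k$ by (3) and (4). Therefore $\|Q_k-Q_{k-1}\|\le Kk^{-3/2}$. Assumption 3 now gives
$$
\sum_{i=k+1}^{k+N}(\lambda_i-\lambda_i')\ge K^{-1}\operatorname{tr}Q_k-Kk^{-3/2}\ge\frac1{Kk}-Kk^{-3/2}.
$$
Summing over $k=N,2N,\dots$ proves (5).

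**Step 3: a polynomial rate.** We have $\nu<1$ always, and $\nu\le1/n$ by (1). Hence $\mu=(1-\nu(n-\delta_1))/4$ is positive.

Fix an integer $r\ge1$. As $\Gamma_k$ is bounded, $(1+\Gamma_k)^r\le1+r\Gamma_k+K\Gamma_k^2$. Combine this with (4) and with Young's inequality $KW^{r-1}\le r\mu W^r+K'$ to obtain
$$
E[W_k^r|\mathcal F_{k-1}]\le\Big(1+r\nu\lambda_k'+\frac{r\mu}k+\frac K{k^2}\Big)W_{k-1}^r+\frac Kk.
$$
Since $\lambda_k'\ge0$ is $\mathcal F_{k-1}$-measurable, $\widetilde W_k=W_k^r\exp(-r\nu\sum_{i\le k}\lambda_i')$ satisfies
$$
E\widetilde W_k\le(1+r\mu/k+K/k^2)E\widetilde W_{k-1}+K/k.
$$
Thus $E\widetilde W_k=O(k^{r\mu})$, and (5) gives $EW_k^r=O(k^{r(1-3\mu)})$. Writing $\|\cdot\|_r$ for the $L^r$ norm, we conclude that $\|\tilde\theta_k\|_r=O(k^{-\mu})$ for every $r$.

**Step 4: efficiency.** Let $\Psi_k=\sum_{i\le k}\phi_i\alpha(g_i)(F_i-s_i)$. It is a sum of bounded independent centred vectors and has covariance $\Delta_k^{-1}$. The algorithm gives the exact identity
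$$
S_k\tilde\theta_k=S_0\tilde\theta_0+\Psi_k+\sum_{i\le k}\phi_i(\gamma_i\hat\alpha_i-\alpha(g_i))(F_i-s_i)+\sum_{i\le k}\phi_i(1-a_i)\hat\beta_iw_i. \tag{6}
$$
Suppose that $\|\tilde\theta_k\|_r=O(k^{-b})$ for all $r$, with $0<b<1/2$. By (2) and Burkholder's inequality, the two martingales in (6) are $O(k^{1/2})$ in every $L^r$. By (2), the last sum is $O(k^{1-2b})$. So $b$ can be replaced by $\min\{2b,1/2\}$. After finitely many repetitions, $\|\tilde\theta_k\|_r=O(k^{-1/2})$ for all $r$. Almost sure convergence follows from the Borel–Cantelli lemma.

With this rate, both displayed sums in (6) are $O(\log k)$ in $L^r$. By (2), $S_k-\Delta_k^{-1}$ is $O(k^{1/2})$ in $L^r$. Therefore
$$
\|\tilde\theta_k-\Delta_k\Psi_k\|_r=O(k^{-1}\log k).
$$
The covariance formula follows from the Cauchy–Schwarz inequality, and asymptotic normality from Lindeberg's theorem. ∎

**Remark 1.** Improving a rate through higher moments is a device of [1,6], and a cumulative identity like (6) is used in [8]. The gain $\delta_1$ in (5) is what covers the equality case $\rho=\rho_n$.

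## 4 Non-convergence above the critical ratio

The idea of the construction is as follows. Let the information in the $n$ coordinates be proportional to $1,L,\dots,L^{n-1}$, with the error in the least known coordinate. Excite that coordinate until its information is $L^n$, keeping the effective gain near a value $c$. Its error is multiplied by about $L^{-nc}$. A slight tilt of the regressor then passes this error to the coordinate that is now least known, with an amplification of up to $L^{(n-1)/2}$. The error is restored if $nc<(n-1)/2$.

To make this rigorous for a deterministic input, we use an averaged equation in the manner of [12]. Put
$$
h(g,w)=\alpha(g+w)\,[F(C-g)-F(C-g-w)].
$$
When the cut-off is inactive, $E[\xi_k|\mathcal F_{k-1}]=-h(g_k,w_k)$.

A *profile* consists of regressors $\phi^l(t)$ and outputs $g^l(t)$, $1\le l\le n_0$, which are Lipschitz on each of finitely many subintervals of $[0,T]$. Its averaged system is
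$$
\dot x=-S^{-1}\sum_{l=1}^{n_0}h(g^l,x^\top\phi^l)\,\phi^l,\qquad
\dot S=\sum_{l=1}^{n_0}\beta(g^l+x^\top\phi^l)\,\phi^l\phi^{l\top}. \tag{7}
$$
Solutions with $S(0)>0$ exist on $[0,T]$, because $S$ is nondecreasing, $\beta$ is bounded and $h$ grows at most linearly in $w$ (Lemma 1). For invertible $U$, the substitution
$$
\phi=U\psi,\qquad x=U^{-\top}\chi,\qquad S=U\Sigma U^\top \tag{8}
$$
preserves the form of (7), with the same outputs.

Let $\mathcal K$ be a compact set of pairs $(x,S)$ with $S>0$, and let $\Lambda>1$. The profile is *returning* for $(\mathcal K,\Lambda)$ if every solution starting in $\mathcal K$ satisfies
$$
(x(T),S(T)/\Lambda)\in\operatorname{int}\mathcal K.
$$
It is a *trap of level $A$* if, in addition, $g^l=\theta^\top\phi^l$, $\|\phi^l\|\le\bar\phi$, and all these solutions satisfy
$$
\|x(t)\|>A,\qquad |g^l(t)+x(t)^\top\phi^l(t)|<M,
$$
including at one-sided limits in $t$. By compactness and Gronwall's inequality, the return property and these strict inequalities survive uniformly small perturbations of (7) near the solutions.

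**Theorem 2.** *Let Assumptions 1 and 2 hold, with $n\ge2$ and $|C|\le M$. Suppose that*
$$
|C|/\sigma>\rho_n\qquad\text{or}\qquad\rho>\rho_{n-1}.
$$
*Then, for every $A>0$ and all initial values, there are regressors satisfying Assumption 3 such that*
$$
P\Big(\liminf_{k\to\infty}\|\tilde\theta_k\|\ge A\Big)>0. \tag{9}
$$
*For suitable initial values and regressors, this probability is arbitrarily close to one.*

*Proof.* Changing the signs of $C,\theta,\hat\theta_0$ and $d_k$ changes the sign of every estimate almost surely. So assume $C\ge0$.

**Step 1: a trap exists, with $n_0=1$.**

*Case 1: $C/\sigma>\rho_n$.* Take the returning profile $\psi$ of Lemma 2 with $m=n$ and $g=0$, and use the regressor $\epsilon\psi(t)$. In the coordinates (8) with $U=\epsilon I$, the only change is that the output $0$ becomes $\epsilon\theta^\top\psi(t)$. For small $\epsilon$ the profile is therefore still returning, and the predictions stay in $(0,C)\subset(-M,M)$. Since $\chi$ is bounded away from zero, $\|x\|=\|\chi\|/\epsilon>A$ for small $\epsilon$.

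*Case 2: $\rho>\rho_{n-1}$.* Here $n\ge3$. If $\theta=0$, Case 1 applies. Otherwise choose $g\in(-\bar\phi\|\theta\|,0)$ with $(C-g)/\sigma>\rho_{n-1}$, and choose an orthonormal basis whose first vector is $\theta/\|\theta\|$. Take the profile of Lemma 3 with $m=n-1$, and apply (8) with
$$
U=\operatorname{diag}(g/\|\theta\|,\ \epsilon I_{n-1}).
$$
Every regressor then has output exactly $g$, and has norm less than $\bar\phi$ when $\epsilon$ is small. The predictions stay in $(g-1,C)\subset(-M,M)$. Again $\|x\|>A$ for small $\epsilon$.

**Step 2: entering the trap.** Take $(x^\circ,S^\circ)\in\operatorname{int}\mathcal K$ and put $\theta^\circ=\theta+x^\circ$. Write $S^\circ=\sum_i t_iv_iv_i^\top$ with orthonormal $v_i$. Use a periodic input in which $\bar\phi v_i$ occurs with frequency approximately proportional to $t_i/\beta([\bar\phi v_i^\top\theta^\circ]_M)$. If the approximation is close enough, the matrix $\bar S$ of Lemma 5 satisfies $(x^\circ,c_0\bar S)\in\operatorname{int}\mathcal K$ for some $c_0>0$.

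By Lemma 5, for every large $k_0$ some observation string of length $k_0$ leads to
$$
(\tilde\theta_{k_0},S_{k_0}/J)\in\mathcal K,\qquad J=k_0/c_0.
$$
Every finite observation string has positive probability.

**Step 3: staying in the trap.** After time $k_0$, sample the profile as in Lemma 4, with one exception. Whenever $k\equiv l\pmod{N_1}$ with $1\le l\le n$, let $\phi_k$ be $\bar\phi$ times the $l$-th unit vector. These exceptional steps ensure PE after $k_0$. The earlier periodic part is PE as well, so the whole sequence satisfies Assumption 3.

Choose $N_1$ large and then $k_0$ large. Lemma 4 gives (9). For the last assertion, take $k_0=0$, $\hat\theta_0=\theta^\circ$ and $\hat P_0^{-1}=JS^\circ$ with $J$ large. ∎

**Corollary 1.** *Assumptions 1–3 are understood in each statement.*

*(i) Fix $n\ge2$ and $\bar\rho>0$. The IMPF algorithm converges in probability for all systems of order $n$ with $\rho\le\bar\rho$, all regressors and all initial values if and only if $\bar\rho\le\rho_n$. In that case it is asymptotically efficient.*

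*(ii) Fix $C,\sigma,\bar\phi,\bar\theta$ and $\|\theta\|$, with $|C|\le M$. If $\rho\le\rho_\infty$, the algorithm is efficient at every order. Otherwise put*
$$
n_*=\Big\lfloor\frac1{1-2a_*(\rho)}\Big\rfloor.
$$
*The algorithm is efficient for $n\le n_*$, and fails for some regressors when $n\ge n_*+2$. If $\theta=0$, it fails for some regressors already when $n=n_*+1$.*

*Proof.* For necessity in (i), take $C=1$, choose $1/\sigma\in(\rho_n,\bar\rho)$, and take $\|\theta\|$ small. The remaining claims follow from Theorems 1 and 2, since $n\le n_*$ is equivalent to $\rho\le\rho_n$. ∎

**Remark 2.** The failure is not caused by the cut-off. The trap remains a trap when $\bar\theta$ is increased, and by Lemma 4 the trajectories that start and stay in it lie in a ball independent of $\bar\theta$. Choose $\bar\theta$ so large that this ball lies inside $\Omega=\{\vartheta:\|\vartheta\|<\bar\theta\}$. Then $|\phi_k^\top\hat\theta_{k-1}|<M$ at every step of these trajectories, so neither the cut-off nor a projection onto $\overline\Omega$ ever acts. They are therefore also trajectories of the information-based algorithm of [6] with one threshold, with or without its projection. This shows that the noise condition discussed in [6, Remark 4.3] cannot be deleted altogether.

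The regressors in Theorem 2 have no shift structure. In a delay line, each desired regressor is accompanied by its shifts. The next theorem hides these shifts by placing their outputs far from the threshold.

**Theorem 3.** *Let Assumption 2 hold, let $n\ge3$, and fix any $C$, $\sigma$ and $\bar\phi$. Let $\theta=(\vartheta,0,\dots,0)^\top$ with $\vartheta$ sufficiently large, and let $\bar\theta\ge\vartheta$. There is $A>0$ such that, for all initial values, (9) holds for some deterministic scalar input whose delay-line regressors satisfy Assumption 3.*

*Proof.* **Step 1: the profile.** Put $m=n-1$ and choose $g<0$ with $(C-g)/\sigma>\rho_m$. Take the data of Lemmas 2 and 3, with
$$
B>\|D\mathbf 1\|/w_0,\qquad \epsilon\le|g|/8,\qquad R>\operatorname{tr}D/w_0^2,
$$
where $\mathbf 1$ is the vector of ones. These data do not depend on $\vartheta$.

Let $U_1=\epsilon_1(\mathbf 1\mathbf 1^\top+I/4)$. By Lemma 2(b), for small $\epsilon_1>0$ all entries of $U_1\psi(t)$ lie in an interval $[u_-,u_+]$ with
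$$
0<u_-\le u_+\le\bar\phi/(2\sqrt n).
$$
Use the coordinates (8) with $U=\operatorname{diag}(g/\vartheta,U_1)$.

Group the scalar inputs into blocks of $n_0=n$. In the active phase, choose each block so that its last regressor is $(g/\vartheta,U_1\psi(t))$. In the new coordinates this regressor is $(1,\psi(t))$, and its output is $g$. The other $n-1$ regressors of the profile are its cyclic shifts. In the passive phase use the constant input $g/\vartheta$, for $1/n$ of the duration in Lemma 3. Each of the $n$ passive regressors is $(1,O(1/\vartheta))$ in the new coordinates, and has output $g$.

**Step 2: the shifts are negligible.** A shifted regressor has first entry $u\in[u_-,u_+]$. Its output is $\vartheta u$, and its new coordinates are $(\vartheta u/g,O(1))$. Near the solutions of Lemma 3 we have $|\chi_0|\le|g|/2$, so its prediction is
$$
\vartheta u(1+\chi_0/g)+O(1)\in\big[\tfrac12\vartheta u_--O(1),\ \tfrac32\vartheta u_++O(1)\big].
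$$
For large $\vartheta$, both the output and the prediction exceed $C$ by at least $\vartheta u_-/3$. By Lemma 1 and the Gaussian tail bound, the contribution of this regressor to (7) is $O(\vartheta^3e^{-\vartheta^2/K})$.

The system is thus a uniformly small perturbation of that in Lemma 3, and is returning for large $\vartheta$. All predictions have modulus at most $\frac34\bar\phi\vartheta+O(1)<M$, and $\chi$ stays away from zero. So the profile is a trap of some level $A>0$.

**Step 3: entering and staying.** Take the target $(\chi_0,\chi)=(0,e_1)$ in Lemma 5. Use a periodic input made of long runs of active blocks with $\psi=w_0e_1,\dots,w_0e_m$, a long passive run, and one impulse $u_+$ with $n-1$ zeros on each side. The impulse ensures PE.

The contributions of the impulse and of the junctions vanish as the runs lengthen. By choosing the proportions of the runs and using Step 2, we can make a positive multiple of $\bar S$, in the new coordinates, arbitrarily close to
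$$
\sum_{i=1}^m\frac{D_{ii}}{w_0^2}\binom{1}{w_0e_i}\binom{1}{w_0e_i}^{\!\top}
+\Big(R-\frac{\operatorname{tr}D}{w_0^2}\Big)\binom10\binom10^{\!\top}
=\begin{pmatrix}R&\mathbf 1^\top D/w_0\\ D\mathbf 1/w_0&D\end{pmatrix}
$$
when $\vartheta$ is large. Together with the target, this matrix is an interior point of $\mathcal K_1$. The trap is therefore entered with positive probability, as in Theorem 2.

Afterwards, sample the profile block by block as in Lemma 4. Once in every $N_1$ blocks, replace two consecutive blocks by $(0,\dots,0,u_+)$ and $(0,\dots,0)$. This ensures PE and makes three blocks exceptional. Away from these blocks, the starts of epochs and the jumps of the profile, consecutive blocks differ by $O(1/J_j)$. The actual regressors are then within $O(1/J_j)$ of the profile, and Lemma 4 gives (9). ∎

## 5 Numerical examples

The numbers below are rounded evaluations of (1). No proof depends on them.

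**Example 1.** The critical ratios are as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho_n$ | $\infty$ | 3.55 | 2.95 | 2.71 | 2.58 | 2.35 | 2.15 |

For comparison, at $C=0$ the noise condition of [6] requires $\bar\phi\bar\theta/\sigma\le\sqrt{2\log2}\approx1.18$.

**Example 2.** The first-order example of [1] has $C=4$ and $M=17$, and the algorithm is efficient there for every $\sigma$. Keep this sensor and cut-off and add a second parameter. If $\sigma\le1.12$, then for every admissible $\theta$ some PE input prevents convergence.

**Example 3.** The third-order example of [1] has $C=0.8$, $\bar\phi=\sqrt5$ and $\theta=(0.1,0.5,0.9)^\top$, so $\rho\approx3.11/\sigma$. The algorithm is efficient for all admissible regressors if $\sigma\ge1.06$, and fails for some if $\sigma\le0.87$. This is consistent with the simulation in [1], whose input is periodic. The inputs constructed here vary over geometrically growing epochs and have a small excitation constant.

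## 6 Concluding remarks

The first-order efficiency of the IMPF algorithm extends to order $n$ up to the signal-to-noise ratio $\rho_n$, and this bound cannot be increased. Beyond it, a deterministic persistently exciting input can pass the error from one coordinate to the next indefinitely.

Two questions remain open. For a given nonzero parameter, Corollary 1(ii) can leave the single order $n_*+1$ undecided. For delay-line regressors, Theorems 1 and 3 show that the critical ratio is finite and at least $\rho_n$ when $n\ge3$, but they do not give its value or show that it is finite for $n=2$.

## 7 Appendix

**Lemma 1.** *(a) $G(\cdot,q)$ is strictly convex. For $q>0$ its minimizer $p_*$ lies in $(0,q)$. The function $a_*$ is even and continuous, and decreases strictly from $1$ to $0$ on $[0,\infty)$.*

*(b) $\beta'(z)>0$ for $z<C$, the function $\beta$ is bounded, and $\alpha(z)\le K(1+|z|)$.*

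*Proof.* (a) We have
$$
G(p,q)=\int_0^1\exp\Big\{\tfrac12\big[p^2-((1-t)p+tq)^2\big]\Big\}\,dt.
$$
The exponent is strictly convex in $p$ for $t>0$, so $G(\cdot,q)$ is strictly convex. For $q>0$, differentiation gives $\partial_pG(0,q)<0$ and $\partial_pG(q,q)=q/2>0$. For $q=0$, the minimum is $G(0,0)=1$.

Evenness follows from $G(-p,-q)=G(p,q)$. Continuity follows because the minimizers are locally bounded. For $0\le p\le q<q'$, the integral shows that $G(p,q')<G(p,q)$, which gives strict monotonicity. Finally, $G(0,q)\to0$ as $q\to\infty$.

(b) Let $H=f_0/(1-F_0)$. The variance of a standard normal variable conditioned to exceed $p$ is $1-H'(p)$, so $H'<1$. With $p=(C-z)/\sigma$,
$$
\frac{d}{dp}\log\beta=-2p+H(p)-H(-p)<0\qquad(p>0).
$$
As $\beta$ is even in $p$, this proves both claims about $\beta$. Also $\sigma\alpha=H(p)+H(-p)\le 2H(0)+|p|$, since $H$ is increasing. ∎

In the next two lemmas, $e_1,\dots,e_m$ are the unit vectors of $\mathbb R^m$.

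**Lemma 2.** *Let $m\ge2$ and $(C-g)/\sigma>\rho_m$. There is a profile $\psi(t)\in\mathbb R^m$, with $n_0=1$ and constant output $g$, which is returning for some $(\mathcal K_0,\Lambda)$ with $\Lambda>2$, and has the following properties.*

*(a) Along solutions $(\chi,\Sigma)$ starting in $\mathcal K_0$, $\psi^\top\chi$ stays in a compact subset of $(0,C-g)$.*

*(b) Each value of $\psi$ is $\ell e_i$ or $\ell(e_i-\eta e_{i+1})$, with indices modulo $m$, $0<\eta\le1/2$ and $\ell\ge w_0$ for a constant $w_0>0$. All the values $w_0e_i$ occur.*

*(c) $(e_1,D)\in\operatorname{int}\mathcal K_0$ for a positive diagonal matrix $D$.*

*Proof.* Put $q=(C-g)/\sigma$, $a(w)=G(q-w/\sigma,q)$ and $b(w)=\beta(g+w)$, so that $h(g,w)=a(w)b(w)w$.

**Step 1: excitation in one direction.** Suppose that $\psi=\ell(t)v$ with $v$ fixed. Put
$$
\Pi=\frac1{v^\top\Sigma^{-1}v},\qquad X=v^\top\chi,\qquad w=\ell X.
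$$
Since $\frac d{dt}(\Sigma^{-1}v)=-(b\ell^2/\Pi)\Sigma^{-1}v$, the vector $\hat v=\Pi\Sigma^{-1}v$ is constant, and
$$
\dot\Pi=b(w)\ell^2,\qquad \dot X=-a(w)X\dot\Pi/\Pi,\qquad \dot\Sigma=\dot\Pi\,vv^\top,\qquad \dot\chi=\dot X\hat v. \tag{10}
$$

**Step 2: a stable operating point.** Choose $p\in(0,p_*)$ close to $p_*$, and put $w_0=\sigma(q-p)$. By Lemma 1,
$$
0<w_0<C-g,\qquad c:=a(w_0)<\frac{m-1}{2m},\qquad a'(w_0)>0,\qquad b'(w_0)>0.
$$
Put $b_0=b(w_0)$. Introduce a deterministic clock $\tau$ by $\ell=w_0e^{c\tau}$ and $dt=e^\tau\ell^{-2}d\tau$. With $\omega=e^{-\tau}\Pi$, (10) becomes
$$
\frac{dw}{d\tau}=cw-\frac{a(w)b(w)w}{\omega},\qquad \frac{d\omega}{d\tau}=b(w)-\omega. \tag{11}
$$
The point $(w_0,b_0)$ is an equilibrium. Its Jacobian has trace $-1-w_0a'-cw_0b'/b_0<0$ and determinant $w_0a'>0$. It is therefore locally exponentially stable.

**Step 3: one cycle.** Let $D=b_0\operatorname{diag}(1,L,\dots,L^{m-1})$. Define $\mathcal K_0$ by
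$$
|\chi_1-1|\le K_1\kappa,\qquad |\chi_i|\le(m+1-i)\kappa\quad(i\ge2),
$$
$$
\big|(D^{-1/2}\Sigma D^{-1/2}-I)_{ij}\big|\le(m+1-\min\{i,j\})\kappa,\qquad \Sigma=\Sigma^\top.
$$
The constant $K_1$, depending only on $m$, is fixed in Step 4. Then $\kappa$ is taken small, and finally $L$ large. Below, the constants in $O(\kappa)$ depend only on $m$, and $o(1)$ refers to $L\to\infty$, uniformly on $\mathcal K_0$.

*First stage.* Use $v=e_1$ while $1\le e^\tau\le L^m/2$. For small $\kappa$, (11) starts as close to its equilibrium as we wish. It stays close, and ends within $o(1)$ of it. By (10), at the end of the stage
$$
\chi_1=(1+o(1))2^cL^{-mc},\qquad \Sigma_{11}=(1+o(1))b_0L^m/2,
$$
and the other entries of $\Sigma$ are unchanged. For $i\ge2$ we have $\hat v_i=O(L^{-(i-1)/2})$, so $\chi_i$ changes by $o(1)$.

Let $D'$ be $D$ with its first entry replaced by $b_0L^m/2$, and put $\Xi=D'^{1/2}\Sigma^{-1}D'^{1/2}$. Block inversion gives
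$$
\Xi_{11}=1+o(1),\qquad \Xi_{1i}=O(L^{-m/2}),\qquad (\Xi-I)_{ij}=O(\kappa)+o(1)\quad(i,j\ge2).
$$

*Second stage.* Continue the same clock while $L^m/2\le e^\tau\le L^m$, now with
$$
v=e_1-\eta e_2,\qquad \eta=\frac{2}{2^c-1}L^{mc+1-m}.
$$
The inequality $c<(m-1)/(2m)$ gives
$$
\eta L^{(m-1)/2}=o(1),\qquad \eta L^{mc}=o(1). \tag{12}
$$
At the start of this stage,
$$
b_0(\Sigma^{-1}v)_1=2L^{-m}(1+o(1)),\qquad
b_0(\Sigma^{-1}v)_i=o(L^{-m})-\eta\,\Xi_{i2}L^{-i/2}\quad(i\ge2).
$$
By (12), the new values of $\Pi$ and $X$ are therefore
$$
\Pi=(1+o(1))b_0L^m/2,\qquad X=(1+o(1))2^cL^{-mc}.
$$
So (11) again starts, and stays, within $o(1)$ of equilibrium. During the stage, $\Pi$ increases by $(1+o(1))b_0L^m/2$, and $X$ decreases by $(1+o(1))(2^c-1)L^{-mc}$.

By (10), $\chi_1$ ends at $o(1)$, and for $i\ge2$ the change in $\chi_i$ is
$$
o(1)+(1+o(1))\,\Xi_{i2}L^{1-i/2}.
$$
This is $1+O(\kappa)+o(1)$ for $i=2$, and $o(1)$ for $i\ge3$.

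Normalize the final $\Sigma$ by $D''=b_0\operatorname{diag}(L^m,L,\dots,L^{m-1})$. By (10) and (12), its first row is $e_1^\top+o(1)$. Its entries with $i,j\ge2$ differ from their initial normalized values by $o(1)$.

**Step 4: closing the cycle.** Relabel the coordinates $(2,\dots,m,1)$ as $(1,\dots,m)$ and divide $\Sigma$ by $L$. This turns $D''$ into $D$.

The new $\chi_1$ satisfies $|\chi_1-1|\le K_2\kappa+o(1)$, where $K_2$ depends only on $m$. Take $K_1=K_2+1$. Every other quantity in the definition of $\mathcal K_0$ is of one of two kinds. Either it involves the new index $m$ and is $o(1)$, or it has changed by $o(1)$ while its allowed bound has grown by $\kappa$. The new state thus lies in $\operatorname{int}\mathcal K_0$ for large $L$.

System (7) is invariant under multiplying both $\Sigma$ and time by $L$. Repeat the cycle $m$ times, each time shifting the coordinates and stretching time by $L$. The labels return to their original order, and the resulting profile is returning with $\Lambda=L^m$. Property (a) holds because $w$ stays near $w_0$. Properties (b) and (c) hold by construction. ∎

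**Lemma 3.** *Take the data of Lemma 2. Choose $B$ sufficiently large, then $\epsilon$ sufficiently small, and then $R$ sufficiently large. In $\mathbb R^{1+m}$, with constant output $g$, use the regressor $(1,\psi(t))$ on $[0,T]$ (the active phase), followed by $(1,0)$ for a time $(\Lambda-1)R/\beta(g)$ (the passive phase). Write the state as*
$$
(\chi_0,\chi),\qquad\begin{pmatrix}\Sigma_0&\varsigma^\top\\ \varsigma&\Sigma\end{pmatrix}.
$$
*This profile is returning for $(\mathcal K_1,\Lambda)$, where*
$$
\mathcal K_1=\{(\chi,\Sigma)\in\mathcal K_0,\ |\chi_0|\le\epsilon,\ \|\varsigma\|\le B,\ R/2\le\Sigma_0\le2R\}.
$$
*Along its solutions, $|\chi_0|\le2\epsilon$, $\chi$ is bounded away from zero, and the prediction error stays in a compact subset of $(-1,C-g)$.*

*Proof.* Take $B\ge\sup\beta\cdot\int_0^T\|\psi\|\,dt$. The constants below do not depend on $\epsilon$ or $R$.

In the active phase, $\|\varsigma\|\le2B$ and $\Sigma_0$ changes by $O(1)$. The inverse of the full matrix is $\operatorname{diag}(0,\Sigma^{-1})+O(1/R)$. By Gronwall's inequality, $\chi_0$ changes by $O(1/R)$, and $(\chi,\Sigma)$ follows the solution of Lemma 2 within $O(\epsilon+1/R)$.

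In the passive phase, $\Sigma$ and $\varsigma$ are constant. Formula (10) applies with
$$
X=\chi_0,\qquad \Pi=\Sigma_0-\varsigma^\top\Sigma^{-1}\varsigma=\Sigma_0+O(1),\qquad \hat v=(1,-\Sigma^{-1}\varsigma)=O(1).
$$
Hence $|\chi_0|$ is nonincreasing and $\chi$ changes by $O(\epsilon+1/R)$. Both $\Pi$ and $\Sigma_0$ increase by $(\Lambda-1)R(1+O(\epsilon+1/R))$. Since $\Lambda>2$, $\Pi$ grows by a factor of at least $5/4$. Since $a\ge a_*(q)$, at the end
$$
|\chi_0|\le(4/5)^{a_*(q)}\big(\epsilon+O(1/R)\big)<\epsilon.
$$
Also $\|\varsigma\|/\Lambda<B$, $\Sigma_0/\Lambda\in(R/2,2R)$ and $(\chi,\Sigma/\Lambda)\in\operatorname{int}\mathcal K_0$. The remaining claims follow from Lemma 2(a) and these estimates. ∎

**Lemma 4.** *Let a trap of level $A$ and a constant $K_0$ be given, and let $N_1$ be sufficiently large. Put $J_j=\Lambda^jJ$. Divide the times after $k_0$ into epochs $j=0,1,\dots$, where epoch $j$ has $\lfloor J_jT\rfloor$ blocks of $n_0$ steps.*

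*Suppose that the regressors are deterministic and bounded by $\bar\phi$. Suppose also that, apart from at most $K_0(1+J_j/N_1)$ exceptional blocks in epoch $j$, the $l$-th regressor of block $i$ is within $K_0/J_j$ of $\phi^l(i/J_j)$.*

*Then, given $(\tilde\theta_{k_0},S_{k_0}/J)\in\mathcal K$, the following holds with conditional probability tending uniformly to one as $J\to\infty$. For all $k\ge k_0$, $\|\tilde\theta_k\|\ge A$, and $\tilde\theta_k$ is within distance $1$ of a value $x(t)$ of a solution starting in $\mathcal K$.*

*Proof.* By compactness there is $\epsilon_1\in(0,1)$ such that all states within $\epsilon_1$ of these solutions have uniformly positive $S$ and satisfy the strict inequalities defining the trap. We may also require that all states within $\epsilon_1$ of their endpoints belong to $\mathcal K$ after $S$ is divided by $\Lambda$.

Consider an epoch $j$ that starts in $\mathcal K$. Let $Y_i$ be the value of $(\tilde\theta,S/J_j)$ after $i$ blocks, and let $Y(t)$ solve (7) with $Y(0)=Y_0$. Stop at the first $i$ for which $\|Y_i-Y(i/J_j)\|>\epsilon_1/2$.

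Up to that block, each step changes the scaled state by $O(1/J_j)$, and the cut-off is inactive in nonexceptional blocks. Denoting the right side of (7) by $\mathcal G$, we obtain
$$
Y_i=Y_{i-1}+J_j^{-1}\big[\mathcal G(i/J_j,Y_{i-1})+\zeta_i+\zeta_i'\big].
$$
Here the $\zeta_i$ are bounded martingale differences. The remainder $\zeta_i'$ is $O(1/J_j)$ in nonexceptional blocks and $O(1)$ in exceptional ones.

On the region considered, $\mathcal G$ is Lipschitz in the state and piecewise Lipschitz in time. The discrete Gronwall inequality gives, up to stopping,
$$
\max_i\|Y_i-Y(i/J_j)\|\le K\Big(\frac1{J_j}+\frac1{N_1}+\max_i\Big\|\frac1{J_j}\sum_{i'\le i}\zeta_{i'}\Big\|\Big),
$$
with $K$ independent of $j$, $J$ and $N_1$. Choose $N_1$ and $J$ so that the first two terms contribute less than $\epsilon_1/4$. By the maximal form of Azuma's inequality, the last term contributes less than $\epsilon_1/4$ except with probability $Ke^{-J_j/K}$.

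Outside this event no stopping occurs, the asserted bounds hold throughout the epoch, and the next epoch starts in $\mathcal K$. The total failure probability is at most $\sum_jKe^{-\Lambda^jJ/K}$, which tends to zero as $J\to\infty$. ∎

**Lemma 5.** *Let the regressors be periodic and satisfy Assumption 3. For all initial values and every $\theta^\circ\in\mathbb R^n$, there is an observation sequence along which $\hat\theta_k\to\theta^\circ$ and $S_k/k\to\bar S$. Here $\bar S$ is the average of $\beta([\phi_k^\top\theta^\circ]_M)\phi_k\phi_k^\top$ over one period.*

*Proof.* Put $x_k=\hat\theta_k-\theta^\circ$. The matrix $\hat P_k$ does not depend on $s_k$, and the two values of $s_k$ give opposite signs of $\xi_k$, each with $|\xi_k|\ge1/K$. Choose $s_k$ so that $\xi_kx_{k-1}^\top\hat P_k\phi_k\le0$. The bounds (3) hold for every observation sequence, so
$$
\|x_k\|^2\le\|x_{k-1}\|^2-K^{-1}|x_{k-1}^\top\hat P_k\phi_k|+Kk^{-2}(1+\|x_{k-1}\|^2).
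$$
Hence $\|x_k\|$ converges and $\sum_k|x_{k-1}^\top\hat P_k\phi_k|<\infty$.

The vector $\hat P_kx_{k-1}$ changes by $O(k^{-2})$ per step and has norm at least $\|x_{k-1}\|/(Kk)$. By Assumption 3,
$$
\sum_{i=k}^{k+N-1}|x_{i-1}^\top\hat P_i\phi_i|\ge\frac{\|x_{k-1}\|}{Kk}-\frac K{k^2}.
$$
Thus $\sum_k\|x_k\|/k<\infty$, which forces $x_k\to0$. The limit of $S_k/k$ follows by continuity and periodicity. ∎
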